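\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{A Short Proof of the Law of Large Numbers for\\
Permanents of Random Constrained Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $n\times n$ random matrix whose $i$th row has $r_i$ non-zero
entries. Their positions are uniform and independent from row to row, and
their values are i.i.d.\ positive weights with finite second moment,
independent of the positions. Ganesan proved that the permanent divided by
its mean tends to one in $L^2$ if the $r_i$ grow faster than $\sqrt n$ and
are close enough to each other, and the relative variance of the weights is
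small enough. We give a short, self-contained proof of this theorem under its
original hypotheses. The proof compares the second moment with a partial sum
of the exponential series and gives an explicit variance bound for every
$n\ge2$. As a supplement, we obtain a necessary and sufficient condition for
$L^2$ convergence in this model.

\medskip\noindent\textbf{Key words:} Random permanents, row constrained
random matrices, law of large numbers, second moment method.

\medskip\noindent\textbf{AMS Subject Classification:} Primary: 60C05, 15A15.
\end{abstract}

\section{Introduction}\label{intro}

The permanent of a dense non-negative random matrix is known to stay close to
its mean in several models. For instance, (O'Neil, 1970) showed this for a
uniformly chosen $0$--$1$ matrix with a prescribed total of more than
$n^{3/2+\epsilon}$ ones. Laws of large numbers for matrices with i.i.d.\ rows,
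among them $0$--$1$ matrices with a common row sum $r\gg\sqrt n$, are given in
(Timashev, 1999, 2005). The variance of the permanent for i.i.d.\ entries was
computed in (Rempa{\l}a and Weso{\l}owski, 1999), and the resulting exponential
bound on the second moment appears as Lemma~7 of (Eldar and Mehraban, 2018).
More recently, (Ganesan, 2021) proved a law of large numbers that allows both
random weights and a different number of non-zero entries in each row.

In this paper we give a simpler proof of Ganesan's theorem. The original proof
sorts pairs of permutations by the \emph{exact} set on which they agree. This
brings in derangement numbers, which are alternating sums. The second moment is
then split into two ranges, with an approximation of these numbers in one range
and a Stirling-type tail bound in the other, and an asymptotic expansion
finishes the argument. We keep the second moment method, but count pairs that
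agree \emph{at least} on a given set. All terms are then non-negative and add up
to a partial sum of the exponential series, so none of those steps is needed.
The counting device is classical: it computes the factorial moments of the
number of fixed points of a random permutation. Our observation is that it
absorbs the dependence within rows and the differences between rows with little
enough loss to give the whole theorem.

The model and the results are stated below. Section~\ref{prelim} contains the
second moment bound, and Section~\ref{main_sec} deduces Ganesan's theorem from
it. Section~\ref{sharp_sec}, which that proof does not use, determines exactly
when $L^2$ convergence holds.

\subsection*{\em Constrained Random Matrices}

Let $n\ge2$ and fix integers $r_1,\dots,r_n\in[n]:=\{1,\dots,n\}$. Choose $X$
uniformly among the $n\times n$ matrices with entries in $\{0,1\}$ and row sums
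$r_1,\dots,r_n$. Independently of $X$, let $Z_{i,j}$, $i,j\in[n]$, be i.i.d.\
almost surely positive random variables with mean $\nu$ and second moment
$\delta<\infty$. The $r_i$ and the law of $Z_{1,1}$ may depend on $n$. We study
the permanent of the matrix $Y=[X_{i,j}Z_{i,j}]$, namely
\[
T_n:=\per(Y)=\sum_{\sigma}\prod_{i=1}^n Y_{i,\sigma(i)},
\]
where $\sigma$ runs over the permutations of $[n]$. Write $r_{low}=\min_i r_i$
and $r_{up}=\max_i r_i$, and put
\[
\mu_n:=n!\prod_{i=1}^n\frac{\nu r_i}{n},\qquad
x:=\frac{\delta}{\nu^2r_{low}},\qquad y:=\frac1{r_{up}}.
\]
The next statement is Theorem~1 of (Ganesan, 2021), with the explicit
bound~\eqref{var_bd} added.

\begin{Theorem}\label{main_thm}
For every $n\ge2$ we have $\E T_n=\mu_n$ and
\begin{equation}\label{var_bd}
\E\Big(\frac{T_n}{\mu_n}-1\Big)^2\le \exp\big(n(x-y)+2nx^2\big)-1.
\end{equation}
In particular, if
\begin{equation}\label{r_cond}
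\frac{\delta}{\nu^2r_{low}}=o\Big(\frac1{\sqrt n}\Big)
\quad\text{and}\quad
\frac{\delta}{\nu^2r_{low}}-\frac1{r_{up}}=o\Big(\frac1n\Big),
\end{equation}
then
\begin{equation}\label{m_conv}
\E\Big(\frac{T_n}{\mu_n}-1\Big)^2\longrightarrow0\quad\text{as }n\to\infty.
\end{equation}
\end{Theorem}

The two conditions in~\eqref{r_cond} say precisely that the two terms in the
exponent of~\eqref{var_bd} tend to zero. As an example, take $Z_{i,j}=1$ and
$r_i=r$ throughout. Then $\mu_n=r^nn!/n^n$ is the van der Waerden bound, and the
variance of $T_n/\mu_n$ is at most $e^{2n/r^2}-1$.

The supplementary result replaces $r_{low}$ and $r_{up}$ by the harmonic mean
of the $r_i$.

\begin{Theorem}\label{sharp_thm}
In the model above, let $c:=\delta/\nu^2$ and $h:=\frac1n\sum_{i=1}^n1/r_i$.
Then~\eqref{m_conv} holds if and only if $nh^2\to0$ and $(c-1)nh\to0$.
\end{Theorem}

For $0$--$1$ matrices, where $c=1$, it is therefore enough that
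$r_{low}/\sqrt n\to\infty$, however unequal the row sums may be.

\section{Preliminaries}\label{prelim}

The following bound allows arbitrary dependence within a row, and the rows need
not have the same law.

\begin{Proposition}\label{sec_mom}
Let $W$ be an $n\times n$ random matrix with independent rows and non-negative
entries. Suppose that $a\ge b>0$ satisfy $\E W_{i,j}^2\le a$ and
$\E W_{i,j}W_{i,l}\le b$ for all $i,j,l\in[n]$ with $l\ne j$. Then
\[
\E\Big(\frac{\per(W)}{n!}\Big)^2\le b^n e^{a/b-1}.
\]
\end{Proposition}

For i.i.d.\ non-negative entries with mean one and variance $t$, we may take
$b=1$ and $a=1+t$. This gives the bound $e^t$ known from (Rempa{\l}a and
Weso{\l}owski, 1999) and (Eldar and Mehraban, 2018).

\subsection*{\em Proof of Proposition~\ref{sec_mom}}

Put $t:=a/b-1\ge0$. Since the rows are independent,
\[
\E\per(W)^2=\sum_{\sigma,\tau}\prod_{i=1}^n\E W_{i,\sigma(i)}W_{i,\tau(i)}
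\le b^n\sum_{\sigma,\tau}\prod_{i=1}^n\big(1+t\,\ind\{\sigma(i)=\tau(i)\}\big).
\]
Multiply out the last product. A set $S\subseteq[n]$ of size $k$ contributes
$t^k$ for each pair of permutations with $\sigma(i)=\tau(i)$ for all $i\in S$,
and there are $n!\,(n-k)!$ such pairs. Hence
\[
\E\Big(\frac{\per(W)}{n!}\Big)^2
\le b^n\sum_{k=0}^n\binom nk\frac{(n-k)!}{n!}\,t^k
= b^n\sum_{k=0}^n\frac{t^k}{k!}\le b^ne^t. \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{main_thm}}\label{main_sec}

Let $W_{i,j}:=nY_{i,j}/(\nu r_i)$, so that $T_n/\mu_n=\per(W)/n!$. The rows of
$W$ are independent. The support of row $i$ is a uniform $r_i$-subset of $[n]$,
so it contains a given index with probability $\frac{r_i}{n}$ and two given
indices with probability $\frac{r_i(r_i-1)}{n(n-1)}$. Thus, for $l\ne j$,
\begin{equation}\label{moments}
\E W_{i,j}=1,\qquad
\E W_{i,j}^2=\frac{n\delta}{\nu^2r_i},\qquad
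\E W_{i,j}W_{i,l}=\frac{n(r_i-1)}{(n-1)r_i}
=1-\frac n{n-1}\Big(\frac1{r_i}-\frac1n\Big).
\end{equation}
The first identity and the independence of the rows give $\E T_n=\mu_n$. The
second quantity is at most $a:=nx$. Since $r_i\le n$, the third is at most
$1-y+1/n\le e^{1/n-y}=:b$.

As $\delta\ge\nu^2$, we have $1/n\le y\le\min(x,1)$. It follows that
$b\le1\le a$ and $1/b\le e^y\le1+2y\le1+2x$. Proposition~\ref{sec_mom} now gives
\[
\E\Big(\frac{T_n}{\mu_n}\Big)^2\le e^{1-ny}\,e^{nx(1+2x)-1}
=\exp\big(n(x-y)+2nx^2\big).
\]
Subtracting $1$ proves~\eqref{var_bd}. Under~\eqref{r_cond} the exponent tends
to zero, which proves~\eqref{m_conv}.\hfill$\square$

\section{Proof of Theorem~\ref{sharp_thm}}\label{sharp_sec}

Keep the matrix $W$ of Section~\ref{main_sec}, and let $V$ be the variance of
$T_n/\mu_n$. By~\eqref{moments},
\[
\E W_{i,j}W_{i,l}=b_i+d_i\ind\{j=l\},\quad\text{where}\quad
b_i:=\frac{n(r_i-1)}{(n-1)r_i}\in[0,1],\quad d_i:=\frac{nc}{r_i}-b_i\ge0.
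\]

\emph{Proof of sufficiency}: Since $h\to0$, we may assume that $h<1$. The
averages of the $b_i$ and the $d_i$ are $\bar b=n(1-h)/(n-1)$ and
$\bar d=nch-\bar b$. As $h\ge1/n$, we have
$1-h\le\bar b\le1-h+1/n\le e^{1/n-h}$. Expand as in Section~\ref{prelim} and
insert $m!=\int_0^\infty s^me^{-s}\,ds$, a standard device in rook theory:
\[
1+V=\sum_{S\subseteq[n]}\frac{(n-|S|)!}{n!}\prod_{i\in S}d_i\prod_{i\notin S}b_i
=\frac1{n!}\int_0^\infty e^{-s}\prod_{i=1}^n(b_is+d_i)\,ds.
\]
By the inequality of arithmetic and geometric means, the last product is at
most $(\bar bs+\bar d)^n$. Substituting $v=s+\bar d/\bar b$ and enlarging the
range of integration to $v\ge0$, we get
\[
1+V\le\bar b^{\,n}e^{\bar d/\bar b}
\le\exp\Big(\frac{nch}{1-h}-nh\Big)
=\exp\Big(\frac{(c-1)nh+nh^2}{1-h}\Big)\longrightarrow1.
\]

\emph{Proof of necessity}: We use the Hoeffding decomposition of a random
permanent; see (Rempa{\l}a and Weso{\l}owski, 1999) and (Rempa{\l}a, 2001).
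Writing $W_{i,j}=1+(W_{i,j}-1)$ gives
\[
\frac{T_n}{\mu_n}-1=\sum_{\emptyset\ne S\subseteq[n]}U_S,\qquad
U_S:=\frac1{n!}\sum_\sigma\prod_{i\in S}(W_{i,\sigma(i)}-1).
\]
The $U_S$ are orthogonal. Indeed, if $i$ lies in just one of $S$ and $S'$, then
each term of $U_SU_{S'}$ has exactly one factor from row $i$, and this factor
has mean zero. Hence $V=\sum_{S\ne\emptyset}\E U_S^2$.

Let $\sigma,\tau$ be independent uniform permutations and put
$\xi_i:=\ind\{\sigma(i)=\tau(i)\}-1/n$. Then $\E\xi_i=0$ and
$\E\xi_i\xi_k=1/(n^2(n-1))$ for $i\ne k$. Since $b_i-1+d_i/n=(c-1)/r_i$,
independence of the rows gives
\[
\E U_S^2=\E\prod_{i\in S}\Big(\frac{c-1}{r_i}+d_i\xi_i\Big).
\]
Summing over the sets of size one yields $V\ge(c-1)nh\ge0$.

For the sets of size two, note that $d_i/n\ge u_i:=1/r_i-1/n\in[0,1]$, so that
$\E U_{\{i,k\}}^2\ge u_iu_k/n$. Using $\sum_iu_i=nh-1$ and $u_i^2\le u_i$, we
obtain
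\[
2nV\ge\sum_{i\ne k}u_iu_k\ge(nh-1)^2-(nh-1)=(nh-1)(nh-2).
\]
This implies $nh\le2+\sqrt{2nV}$. Therefore $V\to0$ forces both $(c-1)nh\to0$
and $nh^2\to0$.\hfill$\square$

\end{document}
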